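# When Hartigan Consistency Is Enough: A Zero–One Law for Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eldridge, Belkin and Wang showed that convergence in the merge distortion metric asks more of a cluster tree than Hartigan consistency does. We study how far this gap extends from trees to algorithms.

We first give a mode-seeking algorithm which is Hartigan consistent at every uniformly continuous density, yet has the largest possible limiting distortion at a Gaussian. We then show that the gap disappears for local, isometry-invariant algorithms in which adding points never delays a link. For these, Hartigan consistency on mixtures of two Gaussians forces convergence at every uniformly continuous density. If the algorithm is also functorial and scale invariant, a zero–one law holds in dimension at least two: either it converges at every uniformly continuous density, or it is Hartigan consistent at no such density that has a saddle.

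Finally, we locate the boundary between the two alternatives for robust single linkage. It is the condition $k/\log n\to\infty$.

## 1 Introduction

Hartigan consistency asks an estimated cluster tree to keep disjoint high-density clusters apart. Eldridge, Belkin and Wang (2015) observed that a tree can meet this demand while being over-segmented and improperly nested. They introduced the merge distortion metric to exclude both defects, and proved that robust single linkage and the split tree converge in it.

Their example separating the two notions is a tree built by hand for one density. Can an algorithm behave this way, and if so, what kind of algorithm?

We show that the separation can be made as large as possible. Adding steepest-ascent edges to the split tree preserves Hartigan consistency, but destroys convergence at every continuously differentiable Lipschitz density (Theorem 1).

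We then show that no such example exists among local, monotone algorithms (Theorem 2). This class includes robust single linkage and kernel split trees, and its members need not compute a density estimate. Our main result (Theorem 3) goes further under the functoriality axiom of Carlsson and Mémoli. For a local, functorial, scale-invariant algorithm in dimension $d\ge2$, Hartigan consistency at *any one* density with a saddle implies convergence at *all* uniformly continuous densities. This includes unimodal densities, for which Hartigan's condition is empty.

Lastly, we show that the lower bound on $k$ used by Eldridge et al. for robust single linkage cannot be relaxed when $d\ge2$, even if one asks only for Hartigan consistency at one density with a saddle (Theorem 4). All our results concern limits; we do not obtain rates.

**Previous work.** Hartigan (1981) proved that single linkage is consistent on the line and used percolation to show that it fails in higher dimensions; see also Penrose (1995). Chaudhuri and Dasgupta (2010) proved consistency of robust single linkage. Wang, Lu and Rinaldo (2019) found minimax rates for a uniform form of Hartigan consistency and related it to merge heights. Rolle and Scoccola (2024) proved that a family of kernel linkage methods converges in an interleaving distance for continuous, compactly supported densities, and that this implies Hartigan consistency. These works establish strong forms of consistency for particular algorithms. We know of no earlier result deriving one from Hartigan consistency for an axiomatically defined class.

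Functoriality under injective non-expanding maps is due to Carlsson and Mémoli (2013); we impose it on links rather than on partitions. From percolation theory we borrow the square-root trick (Cox and Durrett, 1988) and the idea that sprinkling connects a graph all of whose components are large (Benjamini, Häggström and Schramm, 2000; Benjamini and Tassion, 2017). Those papers sprinkle edges. We can only sprinkle points, and the main work is to show that an unspecified algorithm must link them.

## 2 Preliminaries and definitions

Throughout, a *density* is a uniformly continuous probability density on $\mathbb R^d$. Such a function is bounded and vanishes at infinity. We write $X_n$ for a sample of size $n$, $B(x,r)$ for a closed ball, and $v_d$ for the volume of the unit ball. "Whp" means with probability tending to one.

A *cluster* of $f$ at level $\lambda>0$ is a component $A$ of $\{f\ge\lambda\}$. For $0<\lambda'<\lambda$, let $A^{\lambda'}$ be the cluster at level $\lambda'$ containing $A$. A nested intersection of compact connected sets is connected, so
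$$A=\bigcap_{0<\lambda'<\lambda}A^{\lambda'}.\tag{1}$$
The merge height $m_f(x,x')$ is the largest $\lambda\ge0$ for which $x$ and $x'$ lie in one component of $\{f\ge\lambda\}$.

An algorithm returns a family of subsets of $X_n$, called *nodes*. The family contains $X_n$, and any two nodes are nested or disjoint. Let $A_n$ be the smallest node containing $A\cap X_n$, with $A_n=\emptyset$ if $A\cap X_n=\emptyset$. Let $\hat m(x,x')$ be the minimum of $f$ over the smallest node containing $x$ and $x'$. The merge distortion of Eldridge et al. is
$$\Delta_n=\max_{x,x'\in X_n}|\hat m(x,x')-m_f(x,x')|.$$

**Definition 1 (Consistency and convergence).** An algorithm is *Hartigan consistent* at $f$ if $A_n\cap A'_n=\emptyset$ whp for any two distinct clusters $A,A'$ at the same level. It *converges* at $f$ if $\Delta_n\to0$ in probability.

The following is a variant of their characterization by minimality and separation. It is proved in Appendix A.1.

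**Lemma 1.** *An algorithm converges at $f$ if and only if $A_n\subset A^{\lambda'}$ whp for every cluster $A$ at a level $\lambda$ and every $0<\lambda'<\lambda$. In that case it is Hartigan consistent at $f$.*

Call two algorithms *equivalent* if, for each density and each cluster $A$, they give the same $A_n$ whp. By Lemma 1, neither notion distinguishes equivalent algorithms.

**Definition 2 (Linkage rule).** A *linkage rule* is a sequence of measurable functions $u_n(X;x,y)\in[0,\infty]$, defined for finite $X\subset\mathbb R^d$ and symmetric in the distinct points $x,y\in X$. The graph $G_t(X)$ joins $x$ and $y$ when $u_n(X;x,y)\le t$. The nodes of the output tree are the components of $G_t(X_n)$ for all *times* $t\in[0,\infty]$.

**Definition 3 (Local, monotone, functorial).** A rule is:

1. *local* if there are ranges $\rho_n=o(1/\log n)$ such that $u_n(X;x,y)$ is infinite when $|x-y|>\rho_n$, and otherwise equals $u_n(X\cap B(x,\rho_n);x,y)$;
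2. *monotone* if $u_n(Y;\phi x,\phi y)\le u_n(X;x,y)$ for every distance-preserving map $\phi:X\to Y$;
3. *functorial* if the same holds for every injective 1-Lipschitz map $\phi:X\to Y$.

Thus a monotone rule is invariant under isometries, and adding points never delays one of its links. For a functorial rule, neither does moving points closer together. An algorithm is *local and monotone*, or *local and functorial*, if it is equivalent to one rule having both properties. In proofs we replace it by that rule.

A local rule extends to locally finite sets through its defining identity. At finite times, the presence of a path depends only on the points within $\rho_n$ of its vertices. We may always enlarge $\rho_n$, and we assume $\rho_n\ge1/\log^2n$.

**The split tree.** Let $\hat f$ be a kernel estimate with a nonincreasing, compactly supported radial kernel, normalized by the index $n$. Put $u_n=1/\min\{\hat f(x),\hat f(y)\}$ if $|x-y|\le r_n$, and $u_n=\infty$ otherwise. This rule is functorial. It is local if the bandwidth and $r_n$ are $o(1/\log n)$.

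**Robust single linkage.** Let $r_k(x)$ be the least radius of a ball about $x$ holding $k$ points. For fixed $\alpha>0$, the rule
$$u_n(X;x,y)=\max\{r_k(x),\,r_k(y),\,|x-y|/\alpha\}$$
is functorial. If $k=o(n/\log^dn)$, choose $\bar t_n=o(1/\log n)$ with $n\bar t_n^d/(k+\log n)\to\infty$. Replacing values above $\bar t_n$ by $\infty$ makes the rule local and keeps it functorial.

The truncated rule is equivalent to the original. Indeed, by Chernoff's bound and a union bound over a grid, whp every ball of radius $\min(1,\alpha)\bar t_n/4$ centered in a given cluster $A$ holds at least $k$ sample points. Then $A\cap X_n$ is connected by time $\bar t_n$.

## 3 Hartigan consistency without convergence

Consider the split tree with
$$\hat f(x)=\frac{|X\cap B(x,b_n)|}{nv_db_n^d},\qquad b_n=n^{-1/(d+2)},\qquad r_n=n^{-1/(d+3)}.$$
Among the points of $X\cap B(x,r_n)$ maximizing $\hat f$, take the one nearest to $x$. If it is unique and differs from $x$, call it the *parent* of $x$. A parent has a strictly larger value of $\hat f$ than its child. This is the hill-climbing step of Koontz, Narendra and Fukunaga (1976), also used by Chazal et al. (2013).

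The *mode-seeking rule* links each point to its parent at time zero and otherwise agrees with the split tree. It is local and depends only on distances.

**Theorem 1.** *The mode-seeking rule is Hartigan consistent at every density. At every continuously differentiable Lipschitz density, $\Delta_n$ is whp at least a positive constant. At a Gaussian density, $\Delta_n\to\max f$ in probability, which is the largest possible value.*

*Proof.* By Bernstein's inequality and a union bound, whp
$$\max_{X_n}|\hat f-f|\le\omega(b_n)+O\big(b_n\sqrt{\log n}\big),$$
where $\omega$ is the modulus of continuity of $f$. This bound is $o(1)$, and it is $o(r_n)$ if $f$ is Lipschitz. Also, whp every point of a fixed compact subset of $\{f>0\}$ is within $b_n=o(r_n)$ of the sample.

*Part I: consistency.* Let $A,A'$ be distinct clusters at level $\lambda$. By (1), they lie in distinct clusters at some level $\lambda-3\varepsilon>0$. Put $t=1/(\lambda-\varepsilon)$. In the split tree graph at time $t$, whp each of $A\cap X_n$ and $A'\cap X_n$ is connected, and $f\ge\lambda-3\varepsilon$ along every edge. So the two sets lie in different components.

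Suppose that adding the parent edges created a simple path between them. Its vertex of least $\hat f$ would have $\hat f<1/t$, and so would be an interior vertex with two parent edges. By minimality, both neighbors would be its parents, which is impossible. Hence $A_n\cap A'_n=\emptyset$.

*Part II: distortion.* Let $K$ be a compact set on which $f>0$ and $\nabla f\ne0$. For each $x\in K$ there is a sample point within $b_n$ of $x+\frac{r_n}2\nabla f(x)/|\nabla f(x)|$. Ties in distance have probability zero. So for some $c>0$, whp every sample point $x\in K$ has a parent $y$ with $f(y)\ge f(x)+cr_n$.

Follow parents from a sample point $x_0\in K$ until reaching a point $x_j\notin K$. Every node containing $x_{j-1}$ and $x_j$ contains $x_0$. Therefore
$$\Delta_n\ge f(x_j)-f(x_0)-o(1).$$
If $K$ is a ball of radius $s$ and $x_0$ is within $s/2$ of its center, this gives $\Delta_n\ge cs/2-o(1)$. For a Gaussian, take $K=\{\varepsilon\le f\le\max f-\varepsilon\}$ and $f(x_0)\le2\varepsilon$. Then $\Delta_n\ge\max f-3\varepsilon-o(1)$. ∎

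The same trees, up to singletons, arise from the nonlocal rule $2^{-|X|}(2-e^{-u_n})$. This rule is monotone, because it depends only on distances and takes values in $[2^{-|X|},2^{1-|X|}]$. So neither locality nor monotonicity alone closes the gap. We now show that together they do.

## 4 Critical times

In this section the rule is local and monotone. Let $\Pi_f$ be a Poisson process of intensity $nf$, and let $\Pi_\lambda$ be one of constant intensity $n\lambda$. A vertex *travels distance $s$* if its component contains a point at distance at least $s$ from it. Given finite times $(t_n)$, write $G=G_{t_n}$.

We use two standard comparisons, proved in Appendix A.2.

**Lemma 2.** *(a) If $\int_Df<1$, a sequence of properties of $X\cap D$ holds whp for $X=X_n$ if and only if it holds whp for $X=\Pi_f$.*

*(b) Let $X$ retain each point of a random set $Y$ independently, with probability bounded below by a positive constant. If whp all points of $X\cap D$ travel distance $s$ in $G(X)$, then the same is true of $Y$. This also holds for the property that all points in $D$ lie in one component.*

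**Definition 4 (Critical times).** A sequence of finite times is:

1. *confining at $\lambda$* if, for every $s>0$ and bounded $D$, whp no point of $\Pi_\lambda\cap D$ travels distance $s$ in $G(\Pi_\lambda)$;
2. *spreading at $\lambda$* if there is $s>0$ such that, for every bounded $D$, whp all points of $\Pi_\lambda\cap D$ travel distance $s$ in $G(\Pi_\lambda)$;
3. *connecting at $\lambda$* if for every $s>0$ there is $s'\in(0,s)$ such that whp $\Pi_\lambda\cap B(0,s')$ lies in one component of $G(\Pi_\lambda\cap B(0,s))$.

It is *critical for $\mu$* if it is confining at every $\lambda<\mu$ and spreading at every $\lambda>\mu$.

Symmetry lets us prescribe the direction of travel. For $0<\eta<\ell$ and $|c-c'|=\ell$, let $E(c,c')$ be the event that $G(\Pi_\lambda\cap B(c,2\ell))$ has a path from $B(c,\eta)$ to $B(c',\eta)$. By isometry invariance, its probability $p_n$ does not depend on $c,c'$. Let $q_n$ be the probability that some point of $\Pi_\lambda\cap B(c,\eta)$ travels distance $2\ell$.

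**Lemma 3.** *If $p_n\to0$, then $q_n\to0$. If $q_n\to1$, then $p_n\to1$.*

*Proof.* Fix an $\eta/2$-net $c_1,\dots,c_N$ of the sphere of radius $\ell$ about $c$, and suppose $\rho_n\le\eta/2$. If a point of $B(c,\eta)$ travels distance $2\ell$, stop its path at the first vertex at distance at least $\ell$ from $c$. The stopped path realizes some $E(c,c_i)$. Thus $q_n\le Np_n$.

Decreasing events of a Poisson process are positively correlated (the Harris inequality; see Last and Penrose, 2017). Applying this to the complements of the $E(c,c_i)$ gives $(1-p_n)^N\le1-q_n$. ∎

**Definition 5 (Saddle).** A density $g$ has a *saddle at level* $\mu>0$ if two distinct components of $\{g>\mu\}$ share a boundary point.

Examples include bimodal mixtures of two spherical Gaussians with equal weights and variances, and all Morse densities in which two clusters merge at a positive level.

**Lemma 4.** *If the rule is Hartigan consistent at a density $g$ with a saddle at level $\mu$, then some sequence of times is critical for $\mu$.*

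*Proof.* Let the components $V,V'$ share the boundary point $p$. Since $V$ is bounded and open, it has another boundary point $p'$, and $g(p)=g(p')=\mu$. Fix disjoint balls $D,D'$ about $p,p'$ with total mass less than one. For each $j\ge1$ choose:

- a ball $B(z_j,3s_j)\subset V\cap D'$ on which $g\le\mu+1/j$;
- points $a_j\in V$ and $a'_j\in V'$, at distance $\ell_j\le1/j$, such that $B(a_j,2\ell_j)\subset D$ and $g\ge\mu-1/j$ on this ball;
- a radius $\eta_j$ with $B(a_j,\eta_j)\subset V$ and $B(a'_j,\eta_j)\subset V'$.

Let $T_j(X)$ be the first time at which all points of $X\cap B(z_j,s_j)$ travel distance $s_j$ in $G_t(X\cap B(z_j,3s_j))$. Let $S_j(X)$ be the first time at which $G_t(X\cap B(a_j,2\ell_j))$ has a path from $B(a_j,\eta_j)$ to $B(a'_j,\eta_j)$. Either is infinite if no finite time qualifies.

*Part I: for all $i,j$, whp $T_i(X_n)<S_j(X_n)$.* Since $V$ is path connected, at some level above $\mu$ there are clusters $A\subset V$ and $A'\subset V'$ with
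$$A\supset B(z_i,3s_i)\cup B(a_j,\eta_j),\qquad A'\supset B(a'_j,\eta_j).$$
Let $\tau$ be the first time at which $A\cap X_n$ lies in one component. That component is $A_n$. Whp it misses the nonempty set $A'\cap X_n$, so $\tau<\infty$ and $\tau<S_j$.

Whp the sample also has a point in $B(z_i,3s_i)\setminus B(z_i,2s_i)$. At time $\tau$, every sample point of $B(z_i,s_i)$ has a path to it. Stop each path once it has travelled distance $s_i$. Locality gives $T_i\le\tau$ as soon as $2\rho_n\le s_i$.

*Part II: a deterministic time.* By Lemma 2(a), Part I also holds for $\Pi_g$. Hence, if $J_n\to\infty$ slowly enough, the variables
$$T=\max_{j\le J_n}T_j(\Pi_g),\qquad S=\min_{j\le J_n}S_j(\Pi_g)$$
satisfy $\Pr(T\ge S)\le\varepsilon_n^2$ for some positive $\varepsilon_n\to0$. They are independent, because $D$ and $D'$ are disjoint.

Let $t_n$ be the least $t\in[0,\infty]$ with $\Pr(T>t)\le\varepsilon_n$. Then $\Pr(T\ge t_n)\ge\varepsilon_n$, so independence gives $\Pr(S\le t_n)\le\varepsilon_n$. Thus $t_n$ is eventually finite, and whp $T\le t_n<S$.

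*Part III: criticality.* For $\lambda>\mu$, take $j$ with $\mu+1/j\le\lambda$. On $B(z_j,3s_j)$, the process $\Pi_g$ is a thinning of $\Pi_\lambda$ with retention probability at least $\mu/\lambda$. By Lemma 2(b), whp all points of $\Pi_\lambda\cap B(z_j,s_j)$ travel distance $s_j$. Covering a bounded set by translates of this ball proves spreading.

For $\lambda<\mu$ and $s>0$, take $j$ with $\mu-1/j\ge\lambda$ and $2\ell_j\le s$. On $B(a_j,2\ell_j)$ we can couple $\Pi_\lambda\subset\Pi_g$. With $\ell=\ell_j$ and $\eta=\eta_j$, this gives $p_n\le\Pr(S_j(\Pi_g)\le t_n)\to0$. Lemma 3 and another finite covering prove confinement. ∎

We next pass from constant intensities back to arbitrary densities.

**Lemma 5.** *Let $(t_n)$ be confining at every level below $\mu<\max f$. Let $V$ be a bounded open set with $f<\mu$ on $\partial V$, and let $K\subset V$ be compact. Then whp every component of $G(X_n)$ that meets $K$ is contained in $V$.*

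*Proof.* Choose $\lambda<\mu$ and $s>0$ such that the $3s$-neighborhood $D$ of $\partial V$ misses $K$ and has $f\le\lambda$ throughout. Its mass is less than one, and on it we can couple $\Pi_f\subset\Pi_\lambda$. By locality and Lemma 2(a), whp no sample point within $s$ of $\partial V$ travels distance $s$. A path from $K$ to the complement of $V$ would contain such a point. ∎

**Lemma 6.** *Suppose that for each $\mu>0$ some sequence of times is confining at every level below $\mu$ and connecting at every level above $\mu$. Then the rule converges at every density.*

*Proof.* Let $A$ be a cluster of $f$ at level $\lambda$, and let $0<\lambda'<\mu<\lambda_+<\lambda$. Use the times associated with $\mu$. Choose $s$ so small that $f\ge\lambda_+$ within distance $s$ of $A$. This neighborhood has mass less than one, since $f$ also takes values in $(0,\lambda_+)$.

By the connecting property at $\lambda_+$ and Lemma 2, there is $s'>0$ such that, for each $c\in A$, whp $X_n\cap B(c,s')$ lies in one component of $G(X_n)$. Cover $A$ by the interiors of finitely many such balls. Their intersection graph is connected, and whp each nonempty pairwise intersection contains a sample point. So $A\cap X_n$ lies in one component, which therefore contains $A_n$.

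Now apply Lemma 5 with $K=A$, taking for $V$ the component of $\{f>\lambda'\}$ containing $A$. We get $A_n\subset V\subset A^{\lambda'}$ whp, and Lemma 1 applies. ∎

## 5 From Hartigan consistency to convergence

Lemma 4 provides spreading, whereas Lemma 6 requires connection. We must rule out long components that pass through each other without merging.

**Gaussian test densities.** One way is to use saddles which lie only slightly below their peaks.

**Theorem 2.** *Let $d\ge1$. For a local and monotone algorithm, the following are equivalent:*

1. *it is Hartigan consistent at $\frac12N(-a\sigma e_1,\sigma^2I)+\frac12N(a\sigma e_1,\sigma^2I)$ for all $a>1$ and $\sigma>0$;*
2. *it is Hartigan consistent at every density;*
3. *it converges at every density.*

*Proof.* By Lemma 1, it suffices to show that 1 implies 3. The mixture density is
$$g(x)=(2\pi\sigma^2)^{-d/2}e^{-a^2/2}\,e^{-|x|^2/(2\sigma^2)}\cosh(ax_1/\sigma).$$
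For $a>1$, we have $g\le g(0)$ on the hyperplane $x_1=0$, while $g(\pm\tau e_1)>g(0)$ for small $\tau>0$. So $g$ has a saddle at level $g(0)$, and this level takes every positive value as $\sigma$ varies. By Lemma 4, each $\mu>0$ has critical times. We show that they are connecting at every $\lambda>\mu$.

Fix $s>0$. When $a=1$, the density has a strict global maximum at the origin; choose $\sigma$ so that this maximum is $\mu$. Decreasing $\sigma$ slightly, and then increasing $a$ slightly, gives a mixture $g$ with
$$\mu<g(0)\le\max g<\lambda,\qquad g<\mu\ \text{ on the sphere }|x|=s/2.$$
Fix $\lambda_0\in(\mu,g(0))$, and put $z=\tau e_1$ and $\ell=2\tau$. Take $\tau$ so small that $g(z)>g(0)$, that $B(z,2\ell)\subset B(0,s/4)\cap\{g\ge\lambda_0\}$, and that spreading at $\lambda_0$ holds with distance $2\ell$. Choose $\eta>0$ with $g>g(0)$ on $B(\pm z,\eta)$. These two balls lie in distinct clusters $A,A'$ at a common level.

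By Lemma 3, the event $E(z,-z)$ holds whp for $\Pi_{\lambda_0}$. By monotonicity and Lemma 2(a), whp some component $C$ of $G(X_n)$ meets both balls, where $X_n$ is drawn from $g$. This node meets $A_n$, and by Hartigan consistency it is not contained in $A_n$. Hence $A_n\subset C$. Lemma 5 gives $C\subset B(0,s/2)$.

By locality, whp $X_n\cap B(z,\eta)$ lies in one component of $G(X_n\cap B(z,s))$. Lemma 2 transfers this statement to $\Pi_g$ and then to $\Pi_\lambda$. So the times are connecting at $\lambda$, and Lemma 6 finishes the proof. ∎

**A single test density.** For functorial algorithms, any saddle will do. Call an algorithm *scale invariant* if dilating the sample dilates its output tree.

**Theorem 3 (Zero–one law).** *Let $d\ge2$, and let $g$ be any density with a saddle. If a local and functorial algorithm is Hartigan consistent at all rescalings $c^dg(cx)$, $c>0$, then it converges at every density.*

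*In particular, for a local, functorial and scale-invariant algorithm, exactly one of the following holds:*

1. *it converges in merge distortion at every density;*
2. *it is Hartigan consistent at no density with a saddle.*

The proof uses two further tools. The first says that a small increase in intensity protects an increasing event against the deletion of any one small ball. It is proved in Appendix A.3.

**Lemma 7.** *Let $\mathcal A_n$ be increasing events, determined by the points in a fixed bounded set, which hold whp for $\Pi_{\lambda_0}$. Let $\lambda_1>\lambda_0>0$ and $K>0$. Then whp $\Pi_{\lambda_1}\setminus B\in\mathcal A_n$ simultaneously for all balls $B$ of radius $Kn^{-1/d}$.*

The second is a standard fact of continuum percolation (Penrose and Pisztora, 1996; Penrose, 2003, Chapters 9 and 10).

**(P)** *Let $d\ge2$. In a Poisson process of sufficiently large fixed intensity, join points at distance at most one. With some probability $\theta>0$, an infinite component meets the unit ball. With probability tending to one as $L\to\infty$, the graph on the points in $[-L,L]^d$ has at most one component of diameter greater than $\log^2L$.*

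*Proof of Theorem 3.* The rescalings of $g$ have saddles at every positive level. By Lemmas 4 and 6, it suffices to show that times critical for $\mu$ are connecting at each $\lambda>\mu$.

Choose $\mu<\lambda_0<\lambda_1<\lambda_2<\lambda$, and define $\varepsilon>0$ by $(1+\varepsilon)^d\lambda_2=\lambda$. Let $G^+(Y)$ be the graph on $Y$ obtained by shrinking $Y$ by the factor $1+\varepsilon$ and then applying $G$. Functoriality gives the following property:

$$\text{an injective $(1+\varepsilon)$-Lipschitz map $X\to Y$ sends edges of $G(X)$ to edges of $G^+(Y)$.}\tag{2}$$

Shrinking turns $\Pi_{\lambda_2}$ into $\Pi_\lambda$. It is therefore enough to prove the connecting property for $G^+$ and $Y=\Pi_{\lambda_2}$.

Write $Y=Z\cup W$, where $Z=\Pi_{\lambda_1}$ and $W=\Pi_{\lambda_2-\lambda_1}$ are independent. Put $h=n^{-1/d}$. Fix $R$ so large that $v_dR^d>1$ and (P) holds at intensity $(\lambda_2-\lambda_1)R^d$.

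*Part I: an inserted point almost always finds a neighbor.* Let $U(X)$ be the set of locations $z\in B(0,2)\setminus X$ which are isolated in $G(X\cup\{z\})$. Let $I(X)$ be the set of isolated vertices of $G(X)$ in $B(0,2)$. If $I(X)=\emptyset$ and $z\in U(X)$, then $I(X\cup\{z\})=\{z\}$ by monotonicity. For $X=\Pi_{\lambda_0}$, the Mecke formula (Last and Penrose, 2017) gives
$$\Pr(|I(X)|=1)=n\lambda_0\int_{B(0,2)}\Pr\big(I(X\cup\{z\})=\{z\}\big)\,dz\ \ge\ n\lambda_0\,\mathbb E\big[\operatorname{vol}U(X)\,\mathbf 1_{\{I(X)=\emptyset\}}\big].$$
By spreading, $I(X)=\emptyset$ whp, so the left side tends to zero. By Markov's inequality, the increasing event $\{\operatorname{vol}U(X)\le1/n\}$ holds whp. Apply Lemma 7 with $K=R+2R/\varepsilon$. Whp,
$$\operatorname{vol}U(Z\setminus B)\le1/n\quad\text{for every ball $B$ of radius $Kh$.}\tag{3}$$

*Part II: nearby points share a neighbor.* Assume (3), and let $y,y'\in Y\cap B(0,1)$ satisfy $|y-y'|\le Rh$. Put $B=B(y,Kh)$. The ball $B(y,Rh)$ has volume greater than $1/n$, so it contains a location $z\notin U(Z\setminus B)$. Thus $z$ has a neighbor $w\in Z\setminus B$ in $G((Z\setminus B)\cup\{z\})$.

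Consider the two maps into $Y$ which fix $Z\setminus B$ and send $z$ to $y$ and to $y'$, respectively. Each moves $z$ by at most $2Rh$, while every other point is at distance at least $(K-R)h=2Rh/\varepsilon$ from $z$. Both maps are therefore injective and $(1+\varepsilon)$-Lipschitz. By (2), $w$ is adjacent to both $y$ and $y'$ in $G^+(Y)$.

*Part III: sprinkling.* Take any $s>0$ so small that spreading at $\lambda_1$ holds with distance $s$ and the cube $\Lambda=[-3s,3s]^d$ lies in $B(0,1)$. Let $H$ join the points of $W\cap\Lambda$ at distance at most $Rh$. Since $\rho_n\ge1/\log^2n$, fact (P) shows that whp $H$ has at most one component of diameter at least $\rho_n/2$.

Call a location $y$ *anchored* if $W\cap B(y,2\rho_n)$ contains a chain, with steps at most $Rh$, from $B(y,Rh)$ to the complement of $B(y,\rho_n)$. By (P), this has probability at least $\theta$. These events are independent for locations more than $4\rho_n$ apart.

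Condition on $Z$. Whp $Z\cap B(0,s)$ has at most $n^2$ points, and each travels distance $s$ in $G(Z)$. For each such point $x$, fix a path showing this. For $1\le i\le s/(6\rho_n)$, select its first vertex at distance at least $6i\rho_n$ from $x$. The selected vertices are at least $5\rho_n$ apart, and their $2\rho_n$-neighborhoods lie in $\Lambda$ for large $n$. Since $W$ is independent of $Z$, the probability that some path has no anchored selected vertex is at most
$$n^2(1-\theta)^{\lfloor s/(6\rho_n)\rfloor}.$$
This tends to zero because $\rho_n\log n\to0$.

So whp every point of $Z\cap B(0,s)$ has a path in $G(Z)$ to a point within $Rh$ of the unique large component of $H$. By (2) and Part II, all these points are connected in $G^+(Y)$, through vertices within $O(\rho_n)$ of $\Lambda$. By locality, they lie in one component of $G^+(Y\cap2\Lambda)$.

Given $Y$, two specified points both belong to $Z$ with probability $(\lambda_1/\lambda_2)^2$. Hence the probability that $Y\cap B(0,s)$ meets two components of $G^+(Y\cap2\Lambda)$ is at most $(\lambda_2/\lambda_1)^2$ times the probability that $Z\cap B(0,s)$ does. It therefore tends to zero. Since $s$ can be arbitrarily small, the connecting property follows. ∎

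The saddle cannot be omitted. Single linkage is Hartigan consistent at a sum of two unimodal bumps with disjoint compact supports, yet for $d\ge2$ it falls under the second alternative, by Theorem 4 below. We do not know whether Theorem 3 holds for $d=1$, or for algorithms that are merely monotone.

## 6 The threshold for robust single linkage

Eldridge et al. prove convergence of robust single linkage for compactly supported Lipschitz densities with finitely many components at each level. Their argument requires $k/\log n\to\infty$. The first half of the next theorem is a routine extension of their result. The second half shows that the requirement is necessary.

**Theorem 4.** *Let $d\ge2$, fix $\alpha>0$, and let $1\le k=o(n/\log^dn)$. If $k/\log n\to\infty$, robust single linkage converges at every density. Otherwise it is Hartigan consistent at no density with a saddle.*

*Proof.* We use the truncated rule of Section 2.

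*Case I: $k/\log n\to\infty$.* Define $t_n$ by $n\mu v_dt_n^d=k$. If $\lambda<\mu$, Chernoff's bound shows that whp every point of $\Pi_\lambda$ in a bounded set has $r_k>t_n$, and so is isolated. If $\lambda>\mu$, whp every such point has $r_k\le t_n$, and every cube there in a grid of cubes of diameter $\alpha t_n/2$ is occupied. Thus the times are confining below $\mu$ and connecting above $\mu$. Lemma 6 applies.

*Case II: $k\le C\log n$ along a subsequence.* Suppose the algorithm is Hartigan consistent at a density with a saddle at level $\mu$. Lemma 4 gives critical times, and we may assume $t_n\le\bar t_n$. Restrict to the subsequence and put $M_n=n\mu v_dt_n^d$. We claim that
$$M_n\to\infty\qquad\text{and}\qquad\liminf M_n/k>1.\tag{4}$$

If not, then along a further subsequence either (i) $M_n$ is bounded, or (ii) $M_n\to\infty$ and $M_n\le(1+o(1))k$. Put $\delta=1/(4C)$, $\lambda=(1+\delta)\mu$ and $h=n^{-1/d}$. The unit cube contains $\Omega(n/\log n)$ disjoint balls $B(c,h+(1+\alpha)t_n)$. In each, with constant probability, the central ball $B(c,h)$ holds exactly one point $x$ of $\Pi_\lambda$.

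In case (i), the rest of the ball is empty with probability bounded below, and then $x$ is isolated. In case (ii), $k\to\infty$, and the count in $B(c,h+t_n)\setminus B(c,h)$ is Poisson with mean at most $(1+2\delta)k$ for large $n$. This count is at most $k-2$ with probability at least
$$e^{-2\delta k}\Pr(\operatorname{Poi}(k)\le k-2)\ge n^{-1/2}/3.$$
Then $r_k(x)>t_n$, and again $x$ is isolated. The balls are independent, so whp one of them contains an isolated point. This contradicts spreading and proves (4).

By (4), there are $\lambda<\mu$ and $0<\kappa<\min(1,\alpha/2)$ with $\liminf(1-\kappa)^d(\lambda/\mu)M_n/k>1$. Tile space by cubes of diameter $\kappa t_n$. Call a cube *good* if it contains a point of $\Pi_\lambda$ and the ball of radius $(1-\kappa)t_n$ about its center contains at least $k$ points. Points in adjacent good cubes are linked.

A cube is good whp, and the range of dependence, measured in cubes, is bounded. A site process with bounded range of dependence and marginals close enough to one dominates independent site percolation with any prescribed parameter below one (Liggett, Schonmann and Stacey, 1997). Since $d\ge2$, the cube at the origin therefore meets an infinite component with probability bounded below. This contradicts confinement. ∎

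The restriction to $d\ge2$ is needed. On the line, the largest gap of $\Pi_\lambda$ in a fixed interval is whp $(1+o(1))\log n/(n\lambda)$. Lemma 6, with $t_n=\log n/(n\mu)$, then shows that ordinary single linkage converges in merge distortion at every density.

## A Proofs

### A.1 Proof of Lemma 1

Suppose $\Delta_n\to0$, and let $a\in A\cap X_n$. The nodes containing $a$ form a chain, so $A_n$ is the smallest node containing $a$ and some $a'\in A\cap X_n$. Hence $\min_{A_n}f\ge\lambda-\Delta_n$. Every $y\in A_n$ then has $\hat m(a,y)\ge\lambda-\Delta_n$, and so $m_f(a,y)\ge\lambda-2\Delta_n$. Thus $A_n\subset A^{\lambda'}$ whp.

Conversely, fix $\varepsilon>0$. For $j\ge2$, let $\mathcal D_j$ be the set of clusters at level $j\varepsilon$ which meet $\{f\ge(j+1)\varepsilon\}$. By uniform continuity, each contains a ball of fixed radius. Since $f$ is bounded and integrable, there are finitely many of them in all. Each contains a component of $\{f>j\varepsilon\}$, and hence an open set on which $j\varepsilon<f<(j+1)\varepsilon$. So whp every $A\in\mathcal D_j$ satisfies
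$$A_n\subset A^{(j-1)\varepsilon},\qquad\min_{A_n}f<(j+1)\varepsilon.$$
Fix $x,x'\in X_n$, with true and estimated merge heights $m$ and $\hat m$.

If $m\ge3\varepsilon$, put $j=\lfloor m/\varepsilon\rfloor-1$. Both points lie in one $A\in\mathcal D_j$, so $\hat m\ge(j-1)\varepsilon>m-3\varepsilon$.

If $\hat m\ge3\varepsilon$, put $j=\lfloor\hat m/\varepsilon\rfloor-1$. Since $f(x)\ge\hat m$, the point $x$ lies in some $A\in\mathcal D_j$. The smallest node containing $x$ and $x'$ meets $A_n$. It cannot contain $A_n$, because $f\ge(j+1)\varepsilon$ on it. It is therefore contained in $A_n\subset A^{(j-1)\varepsilon}$, and $m>\hat m-3\varepsilon$.

Both heights are nonnegative, so $\Delta_n\le3\varepsilon$ whp.

Finally, by (1), distinct clusters at level $\lambda$ lie in distinct clusters at some level $\lambda'<\lambda$. This gives Hartigan consistency. ∎

### A.2 Proof of Lemma 2

(a) Let $p=\int_Df$. Given the number $j$ of points in $D$, the two restrictions have the same law. The likelihood ratio of the counts is
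$$\frac{\Pr(\operatorname{Bin}(n,p)=j)}{\Pr(\operatorname{Poi}(np)=j)}=\frac{\Pr(\operatorname{Poi}(n-np)=n-j)}{\Pr(\operatorname{Poi}(n)=n)}.$$
By Stirling's formula, this ratio is bounded above. For each fixed $C$ and all large $n$, it is also bounded away from zero on $|j-np|\le C\sqrt n$. That range has Poisson probability at least $1-C^{-2}$. Both implications follow.

(b) A failure in $Y$ is witnessed by one or two points. If the retention probability is at least $\theta$, the witnesses survive with probability at least $\theta^2$. They then witness a failure in $X$, since $G(X)$ is a subgraph of $G(Y)$. ∎

### A.3 Proof of Lemma 7

The argument is a telescoping influence bound, in the spirit of the Margulis–Russo formula. Take a grid of side $5Kn^{-1/d}$ and its $2^d$ shifts by zero or half a side in each coordinate. Every ball in question lies in a cube of one of these grids. It suffices to treat the deletion of cubes of one grid.

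Let $Q_1,\dots,Q_m$ be the cubes meeting the set that determines $\mathcal A=\mathcal A_n$. Couple $X=\Pi_{\lambda_0}\subset Z=\Pi_{\lambda_1}$. Let $Z_i$ agree with $X$ on $Q_1\cup\dots\cup Q_i$ and with $Z$ elsewhere, and put
$$F_i=\{Z_i\in\mathcal A,\ Z_i\setminus Q_i\notin\mathcal A\}.$$
If $X\in\mathcal A$ and $Z\setminus Q_i\notin\mathcal A$, then $F_i$ occurs.

Condition on $Z_i\setminus Q_i=Z_{i-1}\setminus Q_i$. If this configuration is in $\mathcal A$, then so are $Z_i$ and $Z_{i-1}$, and $F_i$ fails. Otherwise, let $\beta_j$ be the probability that adding $j$ uniform points of $Q_i$ puts it in $\mathcal A$. Then $0=\beta_0\le\beta_1\le\cdots$. The conditional probabilities of $Z_i\in\mathcal A$ and $Z_{i-1}\in\mathcal A$ are
$$\sum_{j\ge1}(\beta_j-\beta_{j-1})\Pr(\operatorname{Poi}(a)\ge j),$$
with $a=a_0:=\lambda_0(5K)^d$ and $a=a_1:=\lambda_1(5K)^d$, respectively.

The ratio $\Pr(\operatorname{Poi}(a_1)\ge j)/\Pr(\operatorname{Poi}(a_0)\ge j)$ exceeds one for each $j\ge1$ and tends to infinity. It is therefore at least some $\gamma>1$ that does not depend on $j$ or $n$. Averaging over the conditioning gives
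$$(\gamma-1)\Pr(F_i)\le\Pr(Z_{i-1}\in\mathcal A)-\Pr(Z_i\in\mathcal A).$$
The right sides sum to at most $\Pr(X\notin\mathcal A)$. Hence
$$\Pr\big(Z\setminus Q_i\notin\mathcal A\text{ for some }i\big)\le\frac{\gamma}{\gamma-1}\Pr(X\notin\mathcal A)\to0.\qquad∎$$
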